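\documentclass[onecolumn,english,aps,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\emp}{\operatorname{emp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Homeostatic pruning makes active, well-connected threshold networks supercritical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local homeostatic rules are often proposed as a way for a network to find a critical point. We analyze one such rule for random threshold networks: a node removes an excitatory input when it is more active than its target, and an inhibitory input otherwise. Pinheiro Neto, de Aguiar, Brum and Bornholdt introduced the rule and asked whether it leads to chaos. We take a random network of large fixed in-degree $K$ and let the number of nodes $n$ diverge. We assume that the activity stays bounded away from zero, which is automatic if any fixed positive fraction of the nodes is held on. We prove that, after the initial imbalance has been pruned away and while a fixed fraction of the links remains, the time-averaged one-step sensitivity is at least $\sqrt K/(\ln K)^7$, far above the critical value $1$. Over the same period the target of a typical node is an approximate median of its short-time activity. The initial state is arbitrary. The proof rests on a mean-field theorem for a general class of sparse adaptive networks with deterministic node updates, valid over the order-$n$ time steps that adaptation takes.
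\end{abstract}
\maketitle

\section{Introduction}

Many networks in nature adjust their connections according to their own activity. Neurons, for instance, regulate their excitatory and inhibitory inputs so as to keep their firing near a set point \cite{Turrigiano}. Since cortical tissue also shows signs of operating near a phase transition \cite{Beggs}, it is natural to ask whether the first property can produce the second. Simulations show that some local rules do bring a network close to criticality \cite{BornholdtRohlf,Vock}.

Random threshold networks (RTNs) are a simple setting for this question. Pinheiro Neto \emph{et al.} \cite{Source} found that well-connected RTNs are critical only in a narrow corridor of inhibition. They also introduced a pruning rule that steers each node towards a prescribed activity. They asked whether this rule preserves the character of the dynamics or makes it chaotic, where chaotic means that flipping one node changes more than one node at the next step, on average. Their simulations show that the activity is controlled, but do not measure the sensitivity of the pruned network.

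The usual tool is the annealed approximation \cite{DerridaPomeau,Szejka} or its dynamic cavity refinements \cite{Neri,Mozeika}. These are justified while the ancestors of a node form a tree, that is, for times of order $\ln n$ in a network of $n$ nodes \cite{DerridaWeisbuch,Hilhorst}. Long times have been treated for stochastic substitutes of the dynamics \cite{Chatterjee}, and fixed points of static networks can be counted \cite{Marcus}. Pruning takes order $n$ steps, the node updates are deterministic, and the surviving links are selected by the dynamics itself. Even granting mean-field theory, the annealed formula for the sensitivity does not apply, because feedback might keep the inputs away from the threshold.

In the following we show that, for a well-connected network that stays active, the answer is supercriticality (Sec.~II). We first establish that a typical node behaves like a probe that listens to the network without being heard (Sec.~III\,A). We then show that the feedback makes the probe's input a slowly varying function of its links. An isoperimetric inequality forces such a function to come close to the threshold often (Secs.~III\,B and III\,C). At no point do we need to solve the mean-field equations.

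Several ingredients have earlier sources. The counting inequality of Appendix A is a directed version of those of Bowen and of Backhausz and Szegedy \cite{Bowen,Backhausz}. The splitting of a trajectory into a structured and a mixing part follows Furstenberg \cite{Furstenberg}, and the cancellation of the entropy of the initial state resembles bits-back coding \cite{Hinton}. Appendix B uses the random time change of Kurtz \cite{Kurtz}.

\section{Dynamics of RTNs with pruning}

\subsection{Model definition}

Each of $n$ nodes starts with $K$ in-links, whose sources are independent and uniform among all nodes. Independently, each link has weight $+1$ with probability $F_+$ and $-1$ otherwise. The states $\sigma_i(t)\in\{0,1\}$ are updated in parallel:
\begin{equation}
\sigma_i(t+1)=1\quad\text{if and only if}\quad \sum_{\text{links }j\to i}w_{ij}\,\sigma_j(t)>h ,
\label{eq:rule}
\end{equation}
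where $h$ is an integer and the sum runs over the links still present. The activity is $A(t)=n^{-1}\sum_i\sigma_i(t)$.

We allow an optional drive. Each node is independently \emph{driven} with probability $\gamma\in[0,1)$, and is then held at $1$. The other nodes are \emph{free} and obey Eq.~\eqref{eq:rule}. Their initial states are arbitrary and may depend on the network.

Each node has a target $\alpha_i$, drawn independently from a fixed distribution on $[0,1)$. Fix an integer $\tau\geq1$. Cycle $c=0,1,\dots$ of the algorithm is as follows.
\begin{enumerate}
\item Update the network $\tau$ times and set $\bar A_i(c)=\tau^{-1}\sum_{u=1}^{\tau}\sigma_i(c\tau+u)$.
\item Visit a uniformly chosen node $i$.
\item If $\bar A_i(c)>\alpha_i$, remove a random excitatory in-link of $i$. Otherwise remove a random inhibitory one. If there is no such link, remove nothing.
\end{enumerate}
We call $s=c/n$ the \emph{slow time}. It is the mean number of visits per node.

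For $\gamma=0$ this is the algorithm of Ref.~\cite{Source}, with two conventions changed: the initial in-degrees are equal, and a node without a suitable link loses its turn. The reactivation of a silent network used there plays no role in runs whose activity stays positive.

The sensitivity $\lambda(t)$ is the number of nodes whose state at time $t+1$ changes when one node is flipped at time $t$, averaged over the $n$ choices of that node. It is evaluated in the current network and the current state. Criticality corresponds to $\lambda=1$.

\subsection{Outcome of pruning}

Removing the initial imbalance takes about $|2F_+-1|K$ visits per node, and the links run out after about $K$ visits. Our main result describes the period in between.

\begin{theorem}\label{thm:main}
Fix $h$, $\tau$, $\gamma$, the distribution of targets, and $\eta,\varepsilon>0$. There are constants $K_0$ and $C$ with the following property. Let $K\geq K_0$, $F_+\in[0,1]$, and let
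\[
J\subset\big[(|2F_+-1|+\varepsilon)K,\;(1-\varepsilon)K\big]
\]
be an interval of slow time of length $|J|\geq\sqrt K\ln K$. With probability tending to $1$ as $n\to\infty$, either $A(t)<\eta$ at some time up to the end of $J$, or both of the following hold.
\begin{enumerate}
\item[(i)] The fraction $f_i$ of cycles in $J$ with $\bar A_i(c)>\alpha_i$ satisfies
\[
\frac1n\sum_{i\ \mathrm{free}}\Big(f_i-\frac12\Big)^2\leq\frac{CK\ln K}{|J|^2}.
\]
\item[(ii)] The average $\bar\lambda$ of $\lambda(t)$ over the time steps in $J$ satisfies
\[
\bar\lambda\geq\frac{\sqrt K}{(\ln K)^7}.
\]
\end{enumerate}
If $\gamma>0$, one may take $\eta=\gamma/2$, and then (i) and (ii) hold with probability tending to $1$.
\end{theorem}

Statement (i) says in what sense the rule controls activity: it makes $\alpha_i$ an approximate median of $\bar A_i$. Statement (ii) gives the price. Up to logarithms, the sensitivity is at least the annealed value of a balanced static network, which is of order $\sqrt K$. This holds whether the initial network was ordered, critical or chaotic.

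\section{Mean-field theory}

\subsection{The probe node}

The mean-field statement does not depend on the details of the rule. A \emph{local adaptive network} is specified as follows.
\begin{itemize}
\item Node $i$ has a list $\partial i$ of $K$ independent uniform sources and an independent \emph{mark}, drawn from a fixed law on a finite set.
\item It also has a \emph{setting} in a finite set $V$, initially determined by the mark.
\item Its next state is a fixed function of the mark, the setting and $\sigma_{\partial i}(t)$.
\item Its \emph{view} $z_i(c)$ in cycle $c$ consists of the mark, the setting and $\sigma_{\partial i}(c\tau),\dots,\sigma_{\partial i}(c\tau+\tau-1)$. A fixed function of the view gives a \emph{proposal} in $V$. At the end of each cycle a uniformly chosen node adopts its proposal as its setting.
\end{itemize}

Pruning is of this form. Number the links of each node at random, and always remove the first remaining link of the required sign. This does not change the law of the process. The mark records the signs, whether the node is driven, and its \emph{class} $\lfloor\tau\alpha_i\rfloor$, which is all that matters about the target. The setting records how many links of each sign have been removed.

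Given a run of the network, a \emph{probe} is an additional node with a fresh mark, $K$ fresh uniform sources and no out-links. It is visited at the times of an independent Poisson process of rate one in slow time. Its view at slow time $s$ uses the states of cycle $\lfloor ns\rfloor$ and its setting just before $s$. When visited, it adopts its proposal.

\begin{theorem}\label{thm:probe}
Fix a local adaptive network, a slow time $s_*>0$ and an integer $r$. The initial states are arbitrary. Let $c_1,\dots,c_r$ be independent uniform cycles before slow time $s_*$. Compare the empirical law of $(z_i(c_1),\dots,z_i(c_r))$ over the nodes $i$ with the conditional law, given the run, of the probe's views at $c_1/n,\dots,c_r/n$. The expected total variation distance between them tends to zero as $n\to\infty$.
\end{theorem}

The proof is in Appendices A and B. The theorem does not say which sequence of states the network produces. We therefore analyze the probe against an arbitrary sequence.

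\subsection{Activity}

We now begin the proof of Theorem~\ref{thm:main}. Let $s_*$ be the right end of $J$, and fix a run with $A(t)\geq\eta$ up to $s_*$. Probabilities refer to the probe, which is free and belongs to a fixed class of positive probability. The letter $C$ denotes constants depending only on the parameters fixed in the theorem. We take $K$ large, and then $n$ large.

The probe's links form two lists, one for each sign. Put $d(s)=1$ if the probe is more active than its target at slow time $s$, and $d(s)=0$ otherwise. The \emph{counts} $N^+$ and $N^-$ are the numbers of earlier visits with $d=1$ and $d=0$. The first $N^+$ excitatory and the first $N^-$ inhibitory links are absent. Let $p$ and $q$ be the numbers of links that remain in the two lists.

For $0\leq u<\tau$, let $I_u(s)$ be the input sum minus $h$ at step $u$ of the current cycle. It is nonincreasing in $N^+$ and nondecreasing in $N^-$. The decision $d$ is a nondecreasing function of the signs $\one[I_u>0]$. It is $1$ if all the $I_u$ are positive, and $0$ if none is.

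Set
\[
W=6\sqrt{K\ln K}/\eta,\qquad L_0=\lceil100\ln K/\eta\rceil,\qquad L=2L_0+2,\qquad \ell=(\ln K)^3 .
\]
Call a slow time \emph{regular} if each of the $\tau$ states of its cycle, with activity $A$, has two properties:
\begin{enumerate}
\item[(a)] $|I_u+h-A(p-q)|\leq5\sqrt{K\ln K}$ for all possible values of the counts;
\item[(b)] for every $k\geq L_0$, any $k$ consecutive links of a list have at least $\eta k/2$ active sources.
\end{enumerate}
The sources are independent and uniform. By the Hoeffding and Chernoff bounds, each fixed slow time is regular with probability at least $1-K^{-9}$.

\begin{lemma}\label{lem:balance}
With probability at least $1-K^{-4}$, all visit times up to $s_*$ are regular, and throughout $J$
\begin{equation}
|p-q|\leq W+1,\qquad p,q\geq\varepsilon K/5 .
\label{eq:balance}
\end{equation}
Moreover, every interval $J'\subset J$ satisfies
\begin{equation}
\E\Big(\int_{J'}(2d(s)-1)\,ds\Big)^2\leq CK\ln K .
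\label{eq:median}
\end{equation}
\end{lemma}

\begin{proof}
The visit times are independent of the links, so all are regular with probability at least $1-K^{-8}$. At a regular visit with $p-q>W$, all the $I_u$ are positive and $p$ drops by one. If $p-q<-W$, all are negative and $q$ drops by one. So $|p-q|$ decreases at every visit until it is at most $W$, and never exceeds $W+1$ afterwards.

Except with probability $e^{-K/C}$, the initial value of $|p-q|$ is at most $(|2F_+-1|+\varepsilon/2)K$, and the number of visits before either end of $J$ is within $\varepsilon K/4$ of its mean. This gives Eq.~\eqref{eq:balance}.

On this event the increment of $N^+-N^-$ over $J'$ is at most $2W+2$ in absolute value. It differs from the integral in Eq.~\eqref{eq:median} by a martingale increment of variance $|J'|\leq K$. Off the event the integral is at most $K$ in absolute value. This proves Eq.~\eqref{eq:median}.
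\end{proof}

The quantity $(f_i-1/2)^2$ is an average, over pairs of cycles in $J$, of a bounded function of the two views of node $i$. Hence Theorem~\ref{thm:probe} with $r=2$ and Eq.~\eqref{eq:median} prove statement (i).

Statement (i) would also hold if all nodes of a class switched on and off together. We next exclude this. Let $P_g(t)$ be the probability that a probe of class $g$ has $I_u(c/n)>0$, where $t=c\tau+u$. Put $\delta=1/(10\tau)$. Call step $t$ \emph{mixed} if $P_g(t)\in[\delta,1-\delta]$ for some class $g$. Call it \emph{faithful} if, for every $g$, the fraction of free nodes of class $g$ that are active at time $t+1$ is within $\delta$ of $P_g(t)$.

By Theorem~\ref{thm:probe} and the law of large numbers, we may assume that all but a fraction $o(1)$ of the steps are faithful, and that each class has at least $n/C$ free nodes. Let $J_\ell$ be $J$ with its first $\ell$ units of slow time removed.

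\begin{lemma}\label{lem:mixed}
At least a fraction $1/(C\sqrt{\ln K})$ of the steps in $J_\ell$ are mixed.
\end{lemma}

\begin{proof}
We first show that for each $a>0$ there is $b>0$, independent of $K$, with the following property. If steps $t,t'$ in $J$ are within slow time $b\sqrt K$ of each other, and $\sigma(t)$ and $\sigma(t')$ differ on at least $an$ nodes, then
\begin{equation}
|P_g(t)-P_g(t')|\leq0.6\qquad\text{for every }g.
\label{eq:two}
\end{equation}
Let $A,A'$ be the two activities and $I,I'$ the two inputs minus $h$. The function $\varphi(j)=A\sigma_j(t')-A'\sigma_j(t)$ has mean zero over the nodes, satisfies $|\varphi|\leq1$, and has variance at least $a\eta^2$. With probability tending to one as $K\to\infty$, the quantity $AI'-A'I$ is within $2b\sqrt K+|h|$ of the sum of $w\,\varphi(j)$ over the links present at the earlier step.

Condition on the signs and the visit times. Let $N$ be the number of visits before the earlier step, and put $k=\lfloor(K-N-W-1)/2\rfloor$. By Lemma~\ref{lem:balance}, with high probability $k\geq K/C$, and the links present are the last $k$ of each list together with an adjacent run of at most $W+2$ links in each list. By Kolmogorov's maximal inequality these runs contribute $O(\sqrt W)=o(\sqrt K)$ in probability. The other $2k$ terms are independent and centered. By the Berry--Esseen theorem, for small enough $b$,
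\[
P_g(t)-P_g(t')\leq\Prob(I>0,\ I'\leq0)\leq\Prob(AI'-A'I<0)\leq0.6 .
\]
Exchanging the two steps gives Eq.~\eqref{eq:two}.

Call a step \emph{polarized} if it is faithful and not mixed. Its \emph{type} is the set of classes with $P_g>1/2$. Polarized steps of different types produce states that differ on at least $n/C$ nodes. Taking $a=1/C$ in Eq.~\eqref{eq:two}, we obtain this rule for polarized steps $t-1,t,t'-1,t'$ within slow time $b\sqrt K$:
\begin{equation}
\text{if $t-1$ and $t'-1$ have different types, then $t$ and $t'$ have the same type.}
\label{eq:types}
\end{equation}
Suppose four consecutive polarized steps have types $T_1,\dots,T_4$ with $T_2\neq T_3$. The rule gives $T_3=T_4$. Now $T_1$ differs from $T_2$ or from $T_3$, so the rule also gives $T_2=T_3$ or $T_2=T_4$, a contradiction. Hence $T_2=T_3$.

Call cycle $c$ \emph{pure} if the steps $c\tau-2,\dots,c\tau+\tau$ lie in $J$ and are polarized. Its steps and the step just before it then share one type. By Eq.~\eqref{eq:types}, two pure cycles within slow time $b\sqrt K$ have the same type. In a pure cycle, $\Prob(d=1)$ is at least $0.9-o(1)$ or at most $0.1+o(1)$, according to whether the probe's class belongs to the type.

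By Eq.~\eqref{eq:median}, the average of $\Prob(d=1)$ lies in $[0.4,0.6]$ on every subinterval of $J$ of length $C\sqrt{K\ln K}$, for a suitable $C$. If the impure cycles in such an interval had total length below $b\sqrt K/2$, all its pure cycles would have one type, and this average would lie outside $[0.4,0.6]$. So a fraction at least $1/(C\sqrt{\ln K})$ of the cycles in $J_\ell$ are impure. Each step that is not polarized spoils at most four cycles, and unfaithful steps are negligible.
\end{proof}

\subsection{Sensitivity $\lambda$}

A single flip can change the probe's output only if $I_u\in\{0,1\}$. We call this a \emph{tie}, and write $b_u(s)$ for its probability. The key property of the rule is that negative feedback keeps small changes small, however long the history.

\begin{lemma}\label{lem:lip}
Adding or deleting one visit changes each later $I_u(s)$ by at most $1$. On the event of Lemma~\ref{lem:balance}, replacing the source and sign of one link changes each $I_u(s)$, $s\leq s_*$, by at most $L$.
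\end{lemma}

\begin{proof}
After an extra visit, the modified counts exceed the original ones by $(1,0)$ or $(0,1)$. In the first case the modified inputs are no larger, so the modified decision satisfies $d'\leq d$. The next visit either preserves the difference or turns it into $(0,1)$. The second case is symmetric. So the two probes always differ by at most one link.

Now replace a link. At equal counts, deleting a link from a list, or inserting one, changes the set of remaining links by at most one element. The replacement therefore changes $I_u$ by at most $2$ at equal counts. Let $\kappa=N'^+-N^+=N^--N'^-$. Consider a visit with $\kappa=L_0$. The next $L_0$ excitatory links of the original probe exist by Eq.~\eqref{eq:balance}, and at each step at least two of them are active, by regularity. Hence $I_u'\leq I_u$ for all $u$, so $d'\leq d$ and $\kappa$ does not increase. In the same way $\kappa$ cannot fall below $-L_0$. Thus $|I_u'-I_u|\leq2|\kappa|+2\leq L$.
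\end{proof}

We use Talagrand's isoperimetric inequality \cite{Talagrand}. For $\Xi:\{0,1\}^N\to\{0,1\}$, let $s_\Xi(e)$ be the number of neighbors of $e$ at which $\Xi$ takes the other value. Under the uniform measure, $\E\sqrt{s_\Xi}\geq\Var(\Xi)/C$ with an absolute constant. Since $s_\Xi\leq N$,
\begin{equation}
\Prob(s_\Xi>0)\geq\frac{\Var(\Xi)}{C\sqrt N}.
\label{eq:iso}
\end{equation}

\begin{lemma}\label{lem:near}
If $s\in J$ and $\Prob(I_u(s)>0)\in[\delta/2,1-\delta/2]$, then $\Prob(|I_u(s)|\leq L)\geq1/(C\sqrt K)$.
\end{lemma}

\begin{proof}
The variable $\Xi=\one[I_u(s)>0]$ is a function of at most $2K$ independent coordinates: the $K$ links, and the sets of visits in the unit intervals of slow time. Draw two independent candidates for each coordinate, and select one of them with a fair bit.

In two independent selections from the same candidates, each coordinate is shared with probability $1/2$ and is otherwise resampled. By the Efron--Stein decomposition \cite{EfronStein}, the covariance of the two values of $\Xi$ is at most $\Var(\Xi)/2$. So the conditional variance of $\Xi$ given the candidates has mean at least $\Var(\Xi)/2$. By Eq.~\eqref{eq:iso}, with probability at least $1/(C\sqrt K)$ some change of one bit changes $\Xi$.

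Except with probability $K^{-3}$, the selected probe satisfies Lemma~\ref{lem:balance} and no candidate set contains more than $\ln K$ visits. By Lemma~\ref{lem:lip}, changing one bit then moves $I_u(s)$ by at most $L$. It can change $\Xi$ only if $|I_u(s)|\leq L$.
\end{proof}

To pass from near ties to exact ties we use the randomness of the most recent visits.

\begin{lemma}\label{lem:exact}
For $s\in J_\ell$,
\[
\Prob(|I_u(s)|\leq L)\leq C\ell\Big(b_u(s)+\sum_{u'}\int_{s-\ell}^{s}b_{u'}(s')\,ds'\Big)+K^{-2}.
\]
\end{lemma}

\begin{proof}
Generate the visits in $(s-\ell,s)$ from a Poisson process of rate two, with $N$ points, by keeping each point according to a fair bit. Let $e\in\{0,1\}^N$ be these bits, and condition on everything else. Except with probability $K^{-3}$, the time $s$ is regular, $\ell\leq N\leq3\ell$, and both lists have at least $4\ell$ links left at time $s-\ell$. Assume this.

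Consider $I_u(s)$ together with all the $I_{u'}$ at the $N$ points, kept or not. Let $v(e)$ record which of these numbers are positive, and let $\mathcal T$ be the set of $e$ for which one of them is a tie. If $e\notin\mathcal T$, changing one bit leaves $v$ unchanged, by Lemma~\ref{lem:lip}. Pass from $e$ to an independent copy $e'$ one bit at a time. Each intermediate string is uniform, so
\[
\Prob(v(e)\neq v(e'))\leq\zeta:=N\,\Prob(\mathcal T).
\]
Hence some value $v^*$ has probability at least $1-\zeta$.

The value $v^*$ fixes a decision at each of the $N$ points. Let $B_+$ and $B_-$ be the numbers of kept points with decisions $1$ and $0$. They are independent binomial variables. Let $I^*$ be the value of $I_u(s)$ obtained by adding $(B_+,B_-)$ to the counts at time $s-\ell$. It equals $I_u(s)$ whenever $v=v^*$. In particular, one of the events $I^*>0$ and $I^*\leq0$ has probability at most $\zeta$. Call it the rare event.

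One of the two binomials, say $B$, has $N'\geq N/2$ trials. Put $k=\lceil2(L+1)/\eta\rceil$. By regularity, shifting $B$ by $k$ in a suitable fixed direction maps $\{|I^*|\leq L\}$ injectively into the rare event, provided the shifted value lies in $[0,N']$. Except with probability $2K^{-8}$ we have $|B-N'/2|\leq2\sqrt{N'\ln K}$. In this range the shift is possible, and it changes the binomial probability by a factor at most
\[
\exp\big(Ck(\sqrt{N'\ln K}+k)/N'\big)\leq C .
\]
So the conditional probability of $|I_u(s)|\leq L$ is at most $C\zeta+2K^{-8}$.

Finally remove the conditioning. The inputs at a Poisson point depend only on earlier visits. Therefore the expected number of ties among the numbers considered is $b_u(s)+2\sum_{u'}\int_{s-\ell}^{s}b_{u'}(s')\,ds'$, which bounds the probability of $\mathcal T$.
\end{proof}

We can now prove statement (ii). Within one cycle the law of the probe's view changes by $O(1/n)$. By Lemmas~\ref{lem:mixed} and~\ref{lem:near}, the average of $\Prob(|I_u(s)|\leq L)$ over $s\in J_\ell$, over $u$ and over the classes is at least $1/(C\sqrt{K\ln K})$. Integrating Lemma~\ref{lem:exact} shows that the average of $b_u(s)$ over $J$, $u$ and the classes is at least
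\[
\frac{1}{C\ell^2\sqrt{K\ln K}}=\frac{1}{C\sqrt K(\ln K)^{13/2}} .
\]
A free node with distinct sources has exactly $p-h$ sources whose flip changes its output when $I_u=0$, and exactly $q+h+1$ when $I_u=1$. By Lemma~\ref{lem:balance}, for the probe both numbers exceed $K/C$ except with probability $K^{-4}$. The number of such sources is a bounded function of the view, and its average over the nodes is $\lambda(t)$, up to the $o(n)$ nodes with repeated sources. Theorem~\ref{thm:probe} now gives $\bar\lambda\geq\sqrt K/(C(\ln K)^{13/2})$. This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}

Pruning controls the activity of a well-connected RTN, but only at the cost of leaving the critical corridor. The two effects have one cause. Negative feedback equalizes excitation and inhibition at each node, and it prevents any single link from having a large effect on the input. An input with this property cannot take both signs across the population while avoiding the threshold. This agrees with the self-organization found in Ref.~\cite{BornholdtRohlf}, which ends at small degree.

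The rule fixes the median of the short-time activity and not its mean. As a heuristic check, suppose the $\tau=10$ outputs in a cycle were independent. The target $\alpha=0.75$ would then give a rate of $0.741$, and Ref.~\cite{Source} reports $0.74$. We have not proved this independence.

The result has three main limits. Without drive, we have not shown that the activity stays bounded below. The bound concerns the time-averaged one-step sensitivity, which is the criterion of Ref.~\cite{Source}, and does not give a Lyapunov exponent or the length of attractors. Finally, $n$ diverges before $K$, and we have not estimated $K_0$ or optimized the power of the logarithm.

Theorem~\ref{thm:probe} needs neither large degree nor a lower bound on the activity. It also covers rules that flip signs, move thresholds within a finite range, or add links from a fixed random pool of $K$ sources. For such rules it reduces questions about a typical node to questions about a single probe.

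\appendix

\section{An entropy bound for fixed settings}

Throughout the appendices, $\lim$ denotes the limit in $n$ along an arbitrary nonprincipal ultrafilter. A bounded sequence that tends to zero along every such ultrafilter tends to zero. We write $\langle\cdot\rangle$ for the average over nodes, $\emp$ for the empirical law over nodes, and $\hat H$ for an entropy computed from that law. We put $(\partial x)_i=x_{\partial i}$, and $\|\cdot\|$ is the total variation distance.

The next statement bounds the deviation from mean-field theory by the part of the settings that a node's own data do not explain.

\begin{proposition}\label{prop}
Let the nodes have independent marks $\rho_i$ with a fixed law $\pi$ on a finite set, and $K$ independent uniform sources each. Let $D_i$ and $x_i(t)$, $0\leq t<T_n$, be random variables in fixed finite sets, depending arbitrarily on all marks and sources, where $T_n\to\infty$. Suppose that, for a fixed function $f$,
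\begin{equation}
x_i(t+1)=f(\rho_i,D_i,x_{\partial i}(t))
\label{eq:orbit}
\end{equation}
for all but an expected fraction $o(1)$ of the pairs $(i,t)$. Then, with $x=x(t)$ and $t$ uniform,
\[
2\lim\E\,\big\|\emp(\rho,\partial x)-\pi\otimes\emp(x)^{\otimes K}\big\|^2\leq\lim\E\,\hat H(D\mid\rho,\partial x).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: counting.} For a labeling $y$ of the nodes by a fixed finite alphabet, let $\mathsf D(y)$ be the relative entropy of $\emp(\rho,\partial y)$ with respect to $\pi\otimes\emp(y)^{\otimes K}$. Let $\mathsf H(y)=\hat H(y\mid\rho,\partial y)$.

For fixed $y$, the pairs $(\rho_i,y_{\partial i})$ are independent with law $\pi\otimes\emp(y)^{\otimes K}$. By the method of types, a given value of $\emp(y,\rho,\partial y)$ has probability at most $\exp[-n(\mathsf D+\hat H(y)-\mathsf H)]$. At most $\exp[n\hat H(y)]$ labelings share the same $\emp(y)$, and there are polynomially many types. Hence $\E\sum_y\exp[n(\mathsf D(y)-\mathsf H(y))]\leq n^{O(1)}$.

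Let $R$ be the collection of all marks and sources. The Gibbs variational principle and Jensen's inequality give, for every random labeling $Y$,
\begin{equation}
\E\,\mathsf D(Y)\leq\E\,\mathsf H(Y)-\frac1nH(Y\mid R)+O\Big(\frac{\ln n}{n}\Big),
\label{eq:count}
\end{equation}
where $H(Y\mid R)$ is the conditional entropy of the whole labeling. We apply this for each $t$ and average.

\emph{Step 2: the limit space.} An \emph{array} is a function of the sample point $\omega$, the time $t$ and the node $i$. Give $t$ and $i$ the uniform law, with $t$ taken modulo $T_n$. We use the ultraproduct construction \cite{Loeb,ElekSzegedy}. It provides a probability space on which every uniformly bounded sequence of arrays has a limit. Limits respect integrals and continuous operations, and every bounded measurable function is almost everywhere such a limit. The shift $t\mapsto t+1$ becomes a measure-preserving transformation, whose action on functions we denote by $S$.

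Let $y^{[k]}$ be the value of $y$ at the $k$th source of $i$. The number of nodes having a given node as their $k$th source has second moment at most $2$. So $\int|y^{[k]}|\leq(2\int y^2)^{1/2}$, and $y\mapsto y^{[k]}$ is well defined and continuous in the limit. It commutes with $S$.

Let $\mathcal M$ be the $\sigma$-algebra generated by the limits of arrays that do not depend on $i$, so that $\E[y\mid\mathcal M]=\langle y\rangle$. Let $\mathcal I$ be the $\sigma$-algebra of $S$-invariant sets, and put $\mathcal S=\mathcal I\vee\mathcal M$. Both $S$ and $y\mapsto y^{[k]}$ preserve $\mathcal S$-measurability, and $\rho$ and $D$ are invariant. Define
\[
m(a)=\E[\one_{x=a}\mid\mathcal S].
\]
We need two facts. In both, $\phi$ ranges over bounded $\mathcal M$-measurable functions.

\emph{Fact 1: $m$ is measurable with respect to $\mathcal I_0\vee\mathcal M$, where $\mathcal I_0$ is generated by the functions $\E[\phi\one_{x=a}\mid\mathcal I]$.}
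Put $m'=\E[\one_{x=a}\mid\mathcal I_0\vee\mathcal M]$ and $g=\E[\phi(\one_{x=a}-m')\mid\mathcal I]$. The function $m'$ is a limit of sums of products of $\mathcal I_0$-measurable and $\mathcal M$-measurable functions, and each $\E[\phi\mid\mathcal I]$ is $\mathcal I_0$-measurable. So $g$ is $\mathcal I_0$-measurable, and $\int g^2=\int g\phi(\one_{x=a}-m')=0$. Thus $\one_{x=a}-m'$ is orthogonal to $L^2(\mathcal S)$, and $m'=m(a)$.

\emph{Fact 2: if $|y|\leq1$ and $\E[y\mid\mathcal S]=0$, then}
\[
\beta_T(y):=\frac1{T^2}\sum_{l,l'<T}\int\big|\langle S^ly\,S^{l'}y\rangle\big|\longrightarrow0\qquad(T\to\infty).
\]
Suppose $\beta_T(y)\geq\theta>0$ for infinitely many $T$, and let $y_n$ represent $y$. For such a $T$, cut time into blocks of length $T$. Let $g_n$ be constant in time on each block, equal to $y_n$ at position $l'$ of the block. Averaging over $l'$ and over the offset of the blocks gives a choice with $\E|\langle y_ng_n\rangle|\geq\theta/2$ and $\E|Sg_n-g_n|\leq3/T$, for all $n$ in a set of the ultrafilter. For each $n$, take the largest $T\leq n$ for which an array $|g_n|\leq1$ with these two properties exists. This $T$ diverges along the ultrafilter. The limit $g$ is then invariant, and $\langle yg\rangle\neq0$. This contradicts $\E[y\mid\mathcal S]=0$.

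\emph{Step 3: the inputs are independent given $\mathcal S$.} We claim that
\begin{equation}
\E[\one_{\partial x=(a_1,\dots,a_K)}\mid\mathcal S]=\prod_{k}m(a_k)^{[k]}.
\label{eq:product}
\end{equation}
Replace the indicators by the factors $m(a_k)^{[k]}$ one at a time. These factors are $\mathcal S$-measurable. By the mean ergodic theorem it therefore suffices to show that $\Psi_T=|T^{-1}\sum_{l<T}S^lG|^2$ has integral tending to zero, where
\[
G=\phi\,y^{[k]}\prod_{k'>k}\one_{x=a_{k'}}^{[k']},\qquad y=\one_{x=a_k}-m(a_k),\qquad|\phi|\leq1 .
\]

Let $Y_N=(D,x,Sx,\dots,S^Nx)$. By Eq.~\eqref{eq:orbit}, the label $Y_N$ is determined by $(D,x)$ and $(\rho,\partial Y_N)$, apart from a vanishing fraction of nodes. So Eq.~\eqref{eq:count} gives $\lim\E\,\mathsf D(Y_N)\leq B$, where $B$ is the logarithm of the number of values of $(D,x)$. This bound does not depend on $N$.

By Fact 1 and the ergodic theorem, $m(a_k)$ is the $L^2$ limit, as $N\to\infty$, of its conditional expectations given $\mathcal M$ and $Y_N$. Substituting one of these for $m(a_k)$ gives $\tilde y$ and $\tilde\Psi_T$. For fixed $(\omega,t)$, the array $\tilde\Psi_T$ is a $[0,1]$-valued function of $\partial Y_{N+T}$. Its mean under $\emp(Y_{N+T})^{\otimes K}$ is at most $T^{-2}\sum_{l,l'}|\langle S^l\tilde y\,S^{l'}\tilde y\rangle|$, as one sees by expanding the square.

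For $0\leq\psi\leq1$ and $\theta\geq1$, the variational formula for relative entropy gives $\E_P\psi\leq\mathrm{KL}(P\|Q)/\theta+e^{\theta}\E_Q\psi$. Apply this to $\tilde\Psi_T$, integrate, and let $N\to\infty$. We obtain
\[
\int\Psi_T\leq B/\theta+e^{\theta}\beta_T(y).
\]
Let $T\to\infty$, using Fact 2, and then $\theta\to\infty$. This proves Eq.~\eqref{eq:product}.

Write $\hat f(\rho,D,m_1,\dots,m_K)$ for the law of $f$ when its inputs are independent with laws $m_k$. Equations~\eqref{eq:orbit} and~\eqref{eq:product} give
\begin{equation}
Sm=\hat f(\rho,D,m^{[1]},\dots,m^{[K]}).
\label{eq:closed}
\end{equation}

\emph{Step 4: resampling.} Represent $m$ by arrays $m_n$ of probability vectors. Given $(\omega,t)$, draw $\xi_0(i)$ from $m_n(\omega,t,i)$, independently over the nodes. Set $\xi_{l+1}=f(\rho,D,\partial\xi_l)$ for $l<T$.

With probability tending to one, the in-neighborhoods of depth $T$ of two random nodes are disjoint trees. At the root of such a tree, $\xi_0,\dots,\xi_T$ are independent given $(\omega,t)$, because they depend on different levels. Their laws are obtained by iterating $\hat f$, so by Eq.~\eqref{eq:closed} they have limits $m,Sm,\dots,S^Tm$. Disjointness shows that the empirical laws concentrate on their conditional means.

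Two conclusions follow. First, by Eq.~\eqref{eq:product}, $\emp(\rho,D,\partial\xi_0)$ and $\emp(\xi_0)$ have the same limits as $\emp(\rho,D,\partial x)$ and $\emp(x)$. Second, extend the limit space by conditionally independent variables $\xi_l$ with laws $S^lm$. Then
\[
\lim\E\,\hat H(\xi_0\mid\xi_1,\dots,\xi_T)=H(\xi_0\mid\mathcal M,\xi_1,\dots,\xi_T).
\]

Apply Eq.~\eqref{eq:count} to $Y=(D,\xi_0,\dots,\xi_T)$. We have $\mathsf D(Y)\geq\mathsf D(\xi_0)$. The independent sampling gives $H(Y\mid R)\geq n\,\E\langle H(m_n)\rangle$. Since $D$, $\rho$ and $\partial Y$ determine $\xi_1,\dots,\xi_T$, the chain rule gives
\[
\mathsf H(Y)\leq\hat H(D\mid\rho,\partial\xi_0)+\hat H(\xi_0\mid\xi_1,\dots,\xi_T).
\]
By Pinsker's inequality, the left side of the proposition is therefore at most its right side plus
\begin{equation}
H(\xi_0\mid\mathcal M,\xi_1,\dots,\xi_T)-\int H(m).
\label{eq:rest}
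\end{equation}
Conditional independence and the ergodic theorem give, in $L^2$,
\[
\frac1T\sum_{l=1}^T(S^l\phi)\,\one_{\xi_l=a}\longrightarrow\E[\phi\,m(a)\mid\mathcal I]=\E[\phi\one_{x=a}\mid\mathcal I].
\]
By Fact 1, $m$ is thus measurable with respect to $\mathcal M$ and $\xi_1,\xi_2,\dots$. The conditional law of $\xi_0$ given these variables is $m$. So Eq.~\eqref{eq:rest} tends to zero as $T\to\infty$.
\end{proof}

\section{Adaptive dynamics}

Here we prove Theorem~\ref{thm:probe}. We take many snapshots of the run, and show that a node's settings can be reconstructed from its own randomness and its inputs in the snapshots. The right side of Proposition~\ref{prop} is then small.

\emph{Snapshots.} Let $M$ be a power of $4$, and cut $[0,s_*]$ into $M$ equal blocks. Choose a uniform cycle $c_a$ in block $a$, independently for $a=1,\dots,M$, and put $c_0=0$. For $0\leq a<M$, \emph{cell} $a$ consists of the cycles $c_a,\dots,c_{a+1}-1$. Its length in slow time is $\ell_a\leq2s_*/M$.

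Put $T_n=\tau\lfloor\sqrt n\rfloor$, and continue the run slightly past $s_*$. Let $D_i$ be the list of settings of node $i$ in the cycles $c_1,\dots,c_M$, and let
\[
x_i(t)=\big(\sigma_i(c_a\tau+t+u)\big)_{1\leq a\leq M,\ 0\leq u<2\tau}.
\]
Only $O(M\sqrt n)$ nodes are visited during the snapshots. For all others Eq.~\eqref{eq:orbit} holds, with each coordinate updated using the corresponding setting. For these nodes, the mark, $D_i$ and $x_{\partial i}(t)$ also determine the views in the cycles $c_a'=c_a+\lceil t/\tau\rceil$.

\emph{Clocks.} For each node, cell and $v\in V$, take an independent Poisson clock of rate one. During a cycle in cell $a$, each node runs only its clock for that cell and its current proposal. The first clock to ring ends the cycle and selects the visited node. By lack of memory, this node is uniform, and the durations of the cycles are independent exponentials of mean $1/n$, independent of the visited nodes. So the run has the correct law and is independent of the $c_a$.

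For a uniformly chosen node, let $d^v(s)$ be the indicator that its proposal at slow time $s$ is $v$. The final reading of its clock $(a,v)$ is
\[
\Lambda_a^v=\int_{\text{cell }a}d^v(s)\,ds+o(1),
\]
with the error in $L^1$. With probability tending to one, no reading exceeds $3s_*/M$. We construct the probe in the same way, with clocks running in slow time.

Divide $[0,3s_*/M]$ into $M$ equal intervals. Extend each node's mark by recording, for each of its clocks, which interval contains the first ring, if any. The extended marks $\rho_i$ take finitely many values, are independent and identically distributed, and are independent of the sources.

\emph{Predicting the readings.} Put $Q=\sqrt M$. For $a>Q$, let $\hat\Lambda_a^v$ be
\[
\ell_a\cdot\frac1Q\sum_{b=a-Q}^{a-1}d^v(c_b'/n),
\]
rounded to the grid just defined. For $a\leq Q$, let it be zero. We claim that, for a uniform node and also for the probe,
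\begin{equation}
\lim\E\sum_{a,v}|\Lambda_a^v-\hat\Lambda_a^v|\longrightarrow0\qquad(M\to\infty).
\label{eq:predict}
\end{equation}
Fix $v$, and let $d_k$ be $d^v$ averaged on each of $2^k$ equal parts of $[0,s_*]$. The numbers $\lim\E\int d_k^2$ are nondecreasing and bounded, and the increments of $d_k$ are orthogonal. Hence
\[
\epsilon_k:=\sup_{k'>k}\lim\E\int|d_{k'}-d_k|\longrightarrow0 .
\]
For $M>2^k$, the contribution of $v$ to Eq.~\eqref{eq:predict} is bounded by four terms.
\begin{enumerate}
\item Replacing $d^v$ by $d_k$ in the integrals over cells costs at most $\epsilon_k$. To see this, first replace it by $d_{k'}$, at cost $O(s_*M2^{-k'})$, and let $k'\to\infty$.
\item The samples $c_b'$ are asymptotically independent, uniform on their blocks, and independent of $d^v$. Replacing the sample means by the means over the $Q$ blocks costs at most $2s_*/\sqrt Q$.
\item Replacing $d^v$ by $d_k$ in these block means costs at most $2\epsilon_k$.
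\item For all but $2^k(Q+2)$ values of $a$, the blocks $a-Q,\dots,a+1$ exist and $d_k$ is constant on them. The remaining values of $a$ and the rounding cost $O(s_*2^kQ/M)$.
\end{enumerate}
Letting $M\to\infty$ and then $k\to\infty$ proves Eq.~\eqref{eq:predict}.

\emph{Reconstruction.} Given $t$ and the $c_a$, we compute a guess $\hat D$ from $(\rho,\partial x)$, one cell at a time. The settings guessed so far give the proposals in the earlier snapshots, and hence the $\hat\Lambda_a^v$. If exactly one clock $(a,v)$ has its first ring before $\hat\Lambda_a^v$, we guess that the setting becomes $v$. Otherwise we guess that it is unchanged.

Apart from nodes visited during the snapshots, induction on $a$ shows that $\hat D=D$ unless one of two things happens. The first is that the node's clocks for some cell ring at least twice in total in $[0,3s_*/M]$. This has probability $O(1/M)$. The second is that some clock has a ring between $\hat\Lambda_a^v$ and $\Lambda_a^v$, where $\hat\Lambda_a^v$ is computed from the true proposals.

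With probability tending to one, $c_{a-1}'<c_a$ for all $a$, so that $\hat\Lambda_a^v$ is known when cell $a$ begins. The rings that occur during the cell after reading $\hat\Lambda_a^v$ then have expected number $\E(\Lambda_a^v-\hat\Lambda_a^v)^+$. The unread part of the clock is a fresh Poisson process, which accounts for $\E(\hat\Lambda_a^v-\Lambda_a^v)^+$. By Eq.~\eqref{eq:predict},
\[
p_M:=\lim\Prob(\hat D\neq D)\longrightarrow0\qquad(M\to\infty),
\]
both for a uniform node and for the probe.

Let $Z$ be the number of cells in which the mark shows a ring. Given the mark, $D$ has at most $|V|^Z$ possible values. The variable $Z$ is binomial with mean at most $3s_*|V|$, so $\E Z^2$ is bounded uniformly in $M$. Fano's argument and the Cauchy--Schwarz inequality give
\[
\lim\E\,\hat H(D\mid\rho,\partial x)\leq H_2(p_M)+\sqrt{p_M\,\E Z^2}\,\ln|V|\longrightarrow0,
\]
where $H_2$ is the binary entropy.

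\emph{Conclusion.} Given the run, the snapshots and $t$, the probe's pair $(\rho,\partial x)$ has law exactly $\pi\otimes\emp(x)^{\otimes K}$. By Proposition~\ref{prop}, the expected distance between this law and $\emp(\rho,\partial x)$ vanishes as $n\to\infty$ and then $M\to\infty$. The same map $(\rho,\partial x)\mapsto\hat D$ reconstructs the settings of the real nodes and of the probe. So the joint laws of the views in the cycles $c_1',\dots,c_M'$ also agree in this limit.

Finally, choose $r$ of the indices $1,\dots,M$ independently and uniformly. Up to total variation $r^2/M+o(1)$, the corresponding cycles are independent, uniform and independent of the run. Letting $M\to\infty$ proves Theorem~\ref{thm:probe}. \qed

\end{document}
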